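# Churn Is as Good as the Best Order: Collaborator Selection in Distributed Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed domain adaptation, an arriving unlabeled domain learns its model from a collaborator that arrived earlier. Accuracy therefore depends on an order that the system does not control. We ask what this costs when devices keep joining and leaving, and prove that it costs nothing. For arbitrary independent availability schedules and any monotone law of error propagation, a newcomer's error under greedy collaborator selection is stochastically no larger than under the best ordering of a batch sampled at the same availabilities. The proof rests on a new percolation comparison for adaptive tests, which extends those of McDiarmid and of Ferber and Krivelevich. We also determine the warm-up. With about $n$ devices online, $(1/2+o(1))kn$ random arrivals match the best chain of $k$ intermediaries in a batch of $n$, and both constants are optimal. Finally, for Euclidean domains we find the exact rate and limiting geometry of the error.

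## 1 Introduction

Unsupervised domain adaptation (uDA) carries a model from a labeled source to unlabeled targets. The FRuDA framework of Gan et al. [1] does this across a network of devices. Its Optimal Collaborator Selection (OCS) rule lets each new domain adapt from any previously adapted one, chosen according to that candidate's own error and its distance from the newcomer.

As an example, consider rotated digits. Adapting directly from 0° to 90° works poorly, while the chain 0° → 30° → 60° → 90° works well [1]. That chain is available only if the domains arrive in the right order. Accordingly, Gan et al. suggest optimizing the order in which a pool of domains is processed.

A deployed system, however, does not face a fixed pool. Phones connect and disconnect, and a model may descend from devices that have since left. This raises a different question. *If we could stop the system and retrain the devices now online, from the source and in the best possible order, would we beat what OCS has already achieved?*

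**Setup and Challenges.** Each device runs OCS when it comes online, and serves as a candidate until it leaves. The comparison has three difficulties.

- *Order.* A given chain of $k$ randomly arriving domains is correctly ordered with probability only $1/k!$.
- *Dependence.* The time at which a device is needed depends on the schedules of the devices downstream of it. Different chains may use the same devices in conflicting orders.
- *Generality.* Adaptation errors need not be additive or symmetric, and they can decrease along a chain.

**Contributions.**

1. We prove that retraining in the best order is never better in expectation (Theorem 1). No Markov property or geometry is assumed, and no constant is lost. The main tool is an adaptive comparison inequality (Lemma 1).
2. We give a warm-up bound for any set of domains arriving in random order (Theorem 2), and show that it is sharp (Theorem 3). In particular, $(1/2+o(1))n^2$ arrivals always match the best ordering of $n$ domains, while $(1/4-o(1))n^2$ can be necessary even if no device leaves.
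3. For $d$-dimensional domains with hop cost $|x-y|^\alpha$, we prove a limit theorem for the OCS error after $N$ arrivals, at rate $N^{-(\alpha-1)/(d+1)}$ (Theorem 4). Its limiting metric differs from that of the best ordering.

Section 2 defines the model and §3 discusses earlier work. We state the guarantees in §4 and evaluate their sharpness in §5. The longer proofs are in the appendices.

## 2 Preliminaries and Benchmark

### 2.1 Primer on Collaborator Selection

Let $s$ be the source, which has error $e_s$ and is always online. Let $V$ be a finite set of unlabeled domains, and let $z\notin V$ be a newcomer. If $v$ adapts from $u$, whose model has error $e$, the resulting error is at most $F(e,u,v)\ge0$. Our only assumption on $F$ is that it is **nondecreasing in $e$**. The score of [1] has this form:
$$F(e,u,v)=\theta^u_{\rm CE}\big(e+2\theta^uW_1(u,v)\big).$$
We use a single error measure for both collaborator and target.

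The *schedule* $\omega_v$ of $v$ is a random, locally finite family of disjoint bounded sessions $(a,b]$. At the start of each session, $v$ adapts from the online domain that minimizes $F$. Its error during that session therefore satisfies
$$e_v\le\min\{F(e_u,u,v):u\ne v\text{ is online at time }a\}.\tag{1}$$
Our guarantees hold for every history satisfying (1). We call $F$ *exact* if it equals the error after adaptation. We write $\mathcal E_t(z)$ for the error of $z$ when it joins at time $t$.

### 2.2 The Best-Order Benchmark

A *word* is a possibly empty sequence $w=(v_1,\dots,v_j)$ of distinct elements of $V$. It lists backwards the chain
$$s\to v_j\to\dots\to v_1\to z.$$
Let $\operatorname{err}_z(w)$ be the result of applying $F$ along this chain, starting from $e_s$. For $S\subseteq V$, put
$$B_k(S,z)=\min\{\operatorname{err}_z(w):w\text{ has at most }k\text{ letters, all in }S\},\qquad B=B_{|V|}.$$

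Suppose each domain of $S$ adapts once, in any order and from any collaborator. The ancestors of $z$ then form a word. So for exact $F$, the value $B(S,z)$ is the least error that any such procedure can give to $z$. If $F$ is only an upper bound, $B(S,z)$ is the best guarantee that $F$ yields for any order. The benchmark may use a different order for each target.

Call $w$ *live at time $t_0$* if, for $i=1,\dots,j$, the domain $v_i$ is online at $t_{i-1}$, where $t_i$ denotes the start of that session. Applying (1) and monotonicity from the source end of the chain gives
$$w\text{ is live at }t\quad\Longrightarrow\quad \mathcal E_t(z)\le\operatorname{err}_z(w).\tag{2}$$

## 3 Related Work

**Related work on ordering domains.** The theory of gradual adaptation bounds the error along a supplied sequence of domains [2] and studies which sequence is best [3]. Chen and Chao [4] learn an order from pooled intermediate data. These works assume or construct a good order. We know of no earlier comparison between uncontrolled arrivals and the best order.

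**Related work on comparison inequalities.** McDiarmid [5] compares percolation with models in which an element may be open for one structure and closed for another. Ferber and Krivelevich [6, Theorem 1.2] allow the colours of different elements to interact. They require every element to have many valid colours *when all the other colours are fixed*. This does not give the comparison we need. With sessions of length $\lambda$, fixing both neighbours of a device in a chain almost surely leaves it an arrival interval shorter than $\lambda$, and possibly much shorter.

Exploration couplings, such as that of Benjamini and Schramm [7], examine each vertex once. This suits reachability questions, but here a domain may be useful in incomparable ways in different chains.

| Result | The test on an element may depend on | Pass probability is bounded below |
|---|---|---|
| McDiarmid [5] | its own state | unconditionally |
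| Ferber–Krivelevich [6] | all states in the structure | given all other states |
| Lemma 1 | its own and earlier states, in an order chosen for each structure | given the earlier states only |

*Table 1. Comparisons with independent percolation.*

We prove Lemma 1 by the polynomial method. The choice of monomials and the triangular interpolation come from the Sauer lemma of Hanneke, Meng, Moran and Shaeiri [8], which bounds the size of a multiclass hypothesis class by its dimension. We apply their idea one word at a time to an arbitrary family, and then pass to general probability spaces.

**Related work on geometric models.** Without an order constraint, shortest paths with power costs form Euclidean first-passage percolation [9]. Their density-dependent limits are given in [10], [11]. The observation that time ordering replaces $d$ by $d+1$ appears in connection radii for RRT* [12] and for temporal geometric graphs [13]. Theorem 4 goes beyond this scale to the limit of the cost and its dependence on the density.

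## 4 Collaborator Selection Against the Best Order

### 4.1 An Adaptive Comparison Inequality

**Problem formulation.** Let $(\omega_v)_{v\in V}$ be independent random elements, and let $\mathcal A$ be a family of words. Each $w=(v_1,\dots,v_j)\in\mathcal A$ has $j$ measurable tests, of which the $i$th depends on $\omega_{v_1},\dots,\omega_{v_i}$. The word *passes* if all its tests do. For $q\in[0,1]^V$, let $S_q$ contain each $v$ independently with probability $q_v$.

**Lemma 1.** *Suppose that, for every word and every $i$, and for all values of $\omega_{v_1},\dots,\omega_{v_{i-1}}$ that pass the earlier tests, the $i$th test passes with probability at least $q_{v_i}$. Then*
$$\Pr(\text{some word of }\mathcal A\text{ passes})\ge\Pr(S_q\text{ contains all letters of some word of }\mathcal A).$$

The proof is in Appendix A. Different words may order their letters inconsistently, so there need not be a common order in which to reveal the variables. We instead bound the number of failing configurations by the dimension of a space of polynomials.

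The lemma contains the theorem of [6]. Order the edges of each structure arbitrarily, and test whether the edges seen so far are present with colours that extend to a valid colouring.

### 4.2 A Running System

**Theorem 1.** *Suppose the schedules are independent and $\Pr(v\text{ is online at }t)\ge q_v$ for all $v$ and $t$. Then, for all $t$ and $r$,*
$$\Pr\big(\mathcal E_t(z)\le r\big)\ge\Pr\big(B(S_q,z)\le r\big).\tag{3}$$
*If these online probabilities equal $q_v$, and $O_t\subseteq V$ is the set online at time $t$, then*
$$\mathbb E\sum_{v\in O_t}e_v\le\mathbb E\sum_{v\in O_t}B(O_t\setminus\{v\},v).\tag{4}$$

For exact $F$, the right side of (4) is a lower bound on the expected total error after retraining $O_t$ from the source in any order.

**Proof.** Let $\mathcal A$ consist of the words with $\operatorname{err}_z(w)\le r$. Put $t_0=t$, and let the $i$th test ask whether $v_i$ is online at $t_{i-1}$. If the earlier tests pass, then $t_{i-1}$ is determined by $\omega_{v_1},\dots,\omega_{v_{i-1}}$. With those schedules fixed, the test passes with probability at least $q_{v_i}$. A word passes exactly when it is live, so Lemma 1 and (2) give (3).

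For (4), condition on $\omega_v$ and suppose that $v\in O_t$. Apply the same argument to words in $V\setminus\{v\}$, at the start of the current session of $v$. This gives
$$\Pr(v\in O_t,\ e_v>r)\le q_v\Pr\big(B(S_q\setminus\{v\},v)>r\big)=\Pr\big(v\in O_t,\ B(O_t\setminus\{v\},v)>r\big).$$
Integrate over $r\ge0$ and sum over $v$. ∎

An infinite past is not needed when sessions last at most $\lambda$. The proof of (3) with $B_k$ in place of $B$ then uses only the interval $[t-k\lambda,t]$.

### 4.3 Warm-Up Under Random Arrivals

For random arrivals, half of that time suffices. Let the $N$ domains of $V$ arrive once each, at independent uniform times in $(-1,0)$, and let $z$ arrive at time $0$. The domains themselves may be chosen adversarially. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$.

**Theorem 2.** *Let $k,m\ge1$ be integers, and suppose each domain stays online for time at least $1/m$. Then*
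$$\Pr\big(\mathcal E_0(z)\le r\big)\ge\Pr\big(B_k(S_{1/m},z)\le r\big)\,\Pr(U_1+\dots+U_k<m).\tag{5}$$

**Corollary 1.** *Let $X_n$ be a uniform $n$-element subset of $V$. Let $0<\varepsilon\le1$, $m=\lceil(1+\varepsilon)k/2\rceil$ and $N\ge(1+\varepsilon)mn$. Under the hypothesis of Theorem 2,*
$$\Pr\big(\mathcal E_0(z)\le r\big)\ge\Pr\big(B_k(X_n,z)\le r\big)-\exp(-\varepsilon^2k/2)-\exp(-\varepsilon^2n/4).$$

Both are proved in Appendix B. Taking $k=n$ removes the restriction on chain length. Thus $(1/2+o(1))n^2$ arrivals match the best ordering of $n$ domains, for every monotone $F$.

This also limits the work of selection. A newcomer need only be compared with about $n$ recent domains, rather than with all its predecessors.

## 5 Evaluation

We evaluate the guarantees analytically. Throughout this section $F$ is exact and $e_s=0$. When each domain has a single session, the OCS error then equals the least error of a live word.

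### 5.1 Sharpness of the Guarantees

**Theorem 3.** *Consider the model of §4.3, and fix $0<\varepsilon<1$.*

*(i) For every $k$ and $m$, some instance gives equality in (5) with both sides positive.*

*(ii) For every $k$ and $m$, some instance has $\Pr(B_k(S_{1/m},z)=0)\ge1-\exp(-k)$, while $\mathcal E_0(z)=1$ with probability at least $1-k\exp(-\varepsilon^2k/2)$ in each of these cases:*

- *(a) sessions last $(1-\varepsilon)/m$;*
- *(b) sessions last $1/m$, and $m\le(1-\varepsilon)k/2$;*
- *(c) no domain leaves, and $m\le(1-\varepsilon)k/\mathrm e$.*

*(iii) There are instances with $N=\lfloor(1-\varepsilon)n^2/4\rfloor$, nonnegative additive costs and no departures in which, with probability tending to one, $\mathcal E_0(z)>B(X,z)$ for every $n$-element set $X$.*

**Proof.** Let $V$ consist of $M$ disjoint chains from $s$ to $z$, each with $k$ intermediaries. Set $F(e,u,v)=e$ when $v$ immediately follows $u$ on a chain, and $F=1$ otherwise. Then $\mathcal E_0(z)$ is $0$ if one of these chains is live, and $1$ otherwise.

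With sessions of length $1/m$, integration over the $k$ gaps between arrivals shows that a given chain is live with probability
$$m^{-k}\Pr(U_1+\dots+U_k<m).$$
It lies in $S_{1/m}$ with probability $m^{-k}$. Taking $M=1$ and $r=0$ proves (i).

For (ii), take $M=km^k$. The batch fails with probability $(1-m^{-k})^M\le\exp(-k)$. In the three cases, a given chain is live with probability at most
$$(1-\varepsilon)^km^{-k},\qquad \exp(-\varepsilon^2k/2)\,m^{-k},\qquad 1/k!\le(1-\varepsilon)^km^{-k},$$
where the second bound uses Hoeffding's inequality. A union bound proves (ii).

For (iii), let $V=\{1,\dots,N\}$, $s=0$ and $z=N+1$. Set $F(e,u,v)=e+v-u-1$ if $u<v$, and $F(e,u,v)=e+N+1$ otherwise. An increasing chain with $j$ intermediaries has error $N-j$, and any other chain has error above $N$. Hence $B(X,z)=N-n$, while $\mathcal E_0(z)=N-L_N$, where $L_N$ is the length of the longest increasing subsequence of the arrival order. The claim follows because $L_N/\sqrt N\to2$ in probability [14], [15]. ∎

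**Takeaways.** Write $n=N/m$ for the mean batch size. By (a), keeping $(1-\varepsilon)n$ devices online can fail, however long the warm-up. By (b), with $n$ devices online, the warm-up of $kn/2$ arrivals cannot be shortened. By (c), keeping every device forever improves the worst case by at most a factor $\mathrm e/2$.

### 5.2 Euclidean Domains

Let domains be parametrized by a compact convex set $\Theta\subset\mathbb R^d$, with $s\ne z$ in its interior. Suppose $N$ independent domains arrive from a continuous, strictly positive density $f$ on $\Theta$, and none leaves. Take
$$F(e,x,y)=e+|x-y|^\alpha,\qquad\alpha>1,$$
so that several short hops are better than one long hop. Let $\mathcal E^{(N)}$ be the error of $z$ when it arrives next. Put
$$\beta=\frac{\alpha-1}{d+1},\qquad\gamma=\frac{\beta}{1+\beta}=\frac{\alpha-1}{\alpha+d},\qquad D=\inf_\Gamma\int_\Gamma f^{-\gamma}\,d\ell,$$
where $\Gamma$ ranges over polygonal paths from $s$ to $z$ in $\Theta$.

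**Theorem 4.** *There is a constant $c=c(d,\alpha)\in(0,\infty)$ such that $N^\beta\mathcal E^{(N)}\to c\,D^{1+\beta}$ in probability.*

The proof is in Appendix C. For comparison, the best ordering of $n$ domains has error of order $n^{-(\alpha-1)/d}$, governed by the weight $f^{-(\alpha-1)/d}$ [10], [11].

**Takeaways.** Matching a batch of $n$ takes order $n^{1+1/d}$ arrivals. For a one-parameter family, such as rotations, this is the quadratic worst case. Since $\gamma<(\alpha-1)/d$, the limiting metric of OCS also penalizes sparse regions less. The reason is that a chain can spend more of the arrival time crossing them.

### 5.3 Analysis and Discussion

**Independence is needed.** Suppose the only good chain is $s\to a\to b\to z$. Give $b$ the sessions $(j,j+1-\delta]$ and $a$ the sessions $(j+\delta,j+1-\delta]$, for $j\in\mathbb Z$, and apply a common uniform shift. Each device is online with probability at least $1-2\delta$, but $b$ never finds $a$ online when it adapts.

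**Distance alone is not enough.** Take the cost of §5.2 on $[0,1]$ with $s=0$, and let each domain choose its nearest predecessor. If the first arrival is $x$, every later domain to its right descends from it and has error at least $x^\alpha$. This gives one reason why OCS can outperform the distance-only baseline of [1].

**Scope and future work.** Theorem 1 compares distributions, so reordering can still help in a particular realization. Its benchmark retrains from the source, and does not reuse inherited models. The guarantees also require the score in (1) to be a valid bound on the resulting error. Without departures, the optimal constant in front of $n^2$ remains open between $1/4$ and $1/2$.

## 6 Conclusion

Under independent churn, greedy collaborator selection does at least as well as retraining the online population in the best order. The time needed to reach this state is also controlled: half a session per intermediary suffices under random arrivals, and can be necessary. Both guarantees follow from one comparison inequality, which applies to any family of sequentially tested structures.

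## Appendix A: Proof of Lemma 1

We may assume that $\mathcal A$ does not contain the empty word. Declare a test to pass whenever an earlier test of the same word has failed. This does not change which words pass, and the hypothesis now holds for all values of the earlier variables.

### A.1 Uniform variables

Suppose first that each $\omega_v$ is uniform on $[K]=\{1,\dots,K\}$. Suppose also that every test on $v$ rejects at most $b_v\in\{0,\dots,K\}$ values, whatever the earlier variables are. Let $H\subseteq[K]^V$ be the set of points at which no word passes.

The monomials $x^a=\prod_vx_v^{a_v}$, with $a\in\{0,\dots,K-1\}^V$, span the real functions on $[K]^V$. Put
$$\operatorname{High}(a)=\{v:a_v\ge b_v\}.$$

**Claim.** *The monomials for which $\operatorname{High}(a)$ contains no word of $\mathcal A$ span the real functions on $H$.*

Fix $w=(v_1,\dots,v_j)\in\mathcal A$, and let $H_w\subseteq[K]^j$ be the set on which $w$ fails. Let $\mathcal L_w$ be the span of those monomials in $x_1,\dots,x_j$ whose exponents are all below $K$ and whose $i$th exponent is below $b_{v_i}$ for at least one $i$. We first show that every function on $H_w$ is the restriction of an element of $\mathcal L_w$.

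For $y\in H_w$, let $i=i(y)$ be the first failed test. Let $R$ be the set of values that this test rejects after $y_1,\dots,y_{i-1}$. Then $y_i\in R$ and $|R|\le b_{v_i}$. Define
$$P_y(x)=\prod_{l\ne i}\mathbf 1\{x_l=y_l\}\prod_{c\in R\setminus\{y_i\}}\frac{x_i-c}{y_i-c}.$$
Each indicator is a polynomial of degree below $K$ on $[K]$, and the degree in $x_i$ is below $b_{v_i}$. So $P_y\in\mathcal L_w$, and clearly $P_y(y)=1$.

Suppose $x\in H_w\setminus\{y\}$ and $P_y(x)\ne0$. Then $x$ agrees with $y$ outside coordinate $i$, and $x_i\notin R$. Thus $x$ passes the first $i$ tests, which means $i(x)>i(y)$. If $H_w$ is ordered by $i(\cdot)$, the matrix $(P_y(x))$ is therefore triangular with unit diagonal. Hence the $P_y$ span the functions on $H_w$.

Now suppose $\operatorname{High}(a)$ contains $w$. The projection of $H$ onto the coordinates of $w$ lies in $H_w$. On $H$, we may therefore replace the factor $\prod_ix_{v_i}^{a_{v_i}}$ of $x^a$ by an element of $\mathcal L_w$.

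In each resulting monomial $x^{a'}$, the exponents outside $w$ are unchanged. Inside $w$, all exponents were high and at least one is now low. So $\operatorname{High}(a')\subsetneq\operatorname{High}(a)$, and induction on $|\operatorname{High}(a)|$ proves the claim.

The functions on $H$ form a space of dimension $|H|$. For uniform $a$, the set $\operatorname{High}(a)$ has the law of $S_{q'}$, where $q'_v=1-b_v/K$. Consequently
$$|H|/K^{|V|}\le\Pr(S_{q'}\text{ contains no word of }\mathcal A).\tag{6}$$

### A.2 General variables

Fix $\delta>0$, and draw $K$ independent copies $\omega_v^1,\dots,\omega_v^K$ of each variable. Let $H$ be the set of $x\in[K]^V$ for which no word passes at $(\omega_v^{x_v})_v$. Each such vector has the law of $(\omega_v)_v$, so
$$\Pr(\text{no word passes})=\mathbb E|H|/K^{|V|}.$$

Fix a word, a position $i$, and indices for the copies of its earlier letters. The copies of $\omega_{v_i}$ are independent of these earlier copies, because the letters are distinct. By Hoeffding's inequality, the test rejects more than $(1-q_{v_i}+\delta)K$ of them with probability at most $\exp(-2\delta^2K)$.

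There are at most $|\mathcal A||V|K^{|V|}$ such choices. So, with probability tending to one as $K\to\infty$, inequality (6) applies with
$$b_v=\min\{K,\lfloor(1-q_v+\delta)K\rfloor\}.$$
Its right side is a polynomial in $q'$. Letting $K\to\infty$ and then $\delta\to0$ proves the lemma. ∎

## Appendix B: Proofs for the Warm-Up

**Proof of Theorem 2.** Write the arrival time of $v$ as $-(J_v+R_v)/m$. Here $J_v$ is uniform on $\{0,\dots,m-1\}$, $R_v$ is uniform on $(0,1)$, and all these variables are independent. For a word $w=(v_1,\dots,v_j)$, define
$$g_1=R_{v_1},\qquad g_i=(R_{v_i}-R_{v_{i-1}})\bmod1,\qquad G_i=g_1+\dots+g_i,$$
with $G_0=0$. The fractional part of $G_i$ is $R_{v_i}$. For a fixed word, the $g_i$ are independent and uniform, since each is uniform given its predecessors. This is the change of variables in [16].

Condition on $R=(R_v)$. Let $\mathcal A_R$ consist of the words of length $j\le k$ with $\operatorname{err}_z(w)\le r$ and $G_j<m$. Give such a word the tests $J_{v_i}=\lfloor G_i\rfloor$, each of which passes with probability $1/m$.

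If all tests pass, then $v_i$ arrives at time $-G_i/m$. Consecutive gaps are $g_i/m\in(0,1/m)$, so the word is live. By Lemma 1 and (2), with $S_{1/m}$ independent of $R$,
$$\Pr(\mathcal E_0(z)\le r)\ge\Pr(S_{1/m}\text{ contains a word of }\mathcal A_R).$$

Now condition on $S_{1/m}$ instead. If $B_k(S_{1/m},z)\le r$, fix a word witnessing this. It belongs to $\mathcal A_R$ with probability at least $\Pr(U_1+\dots+U_k<m)$, which proves (5). ∎

**Proof of Corollary 1.** By Hoeffding's inequality, the last factor in (5) is at least $1-\exp(-\varepsilon^2k/2)$. The size of $S_{1/m}$ is binomial with mean at least $(1+\varepsilon)n$. By Chernoff's inequality, it is below $n$ with probability at most $\exp(-\varepsilon^2n/4)$. Conditional on its being at least $n$, a uniform $n$-element subset of $S_{1/m}$ has the law of $X_n$. Since $B_k$ is nonincreasing in the set, the result follows. ∎

## Appendix C: Proof of Theorem 4

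The error is nonincreasing in $N$, and Poisson counts concentrate. It therefore suffices to prove $T^\beta\mathcal E\to cD^{1+\beta}$, where $\mathcal E$ is the error for a Poisson process of intensity $Tf(x)\,dx\,dt$ on $\Theta\times(0,1)$. We write "w.h.p." for probability tending to one.

A *route* between two space-time points passes through finitely many Poisson points at strictly increasing times. Its *cost* is $\sum|\Delta x|^\alpha$ and its *length* is $\sum|\Delta x|$. Thus $\mathcal E$ is the least cost of a route from $(s,0)$ to $(z,1)$.

Let $L_\rho(p,p')$ be the infimal cost at constant intensity $\rho$ on $\mathbb R^d\times\mathbb R$. For a unit vector $\xi$ and real $u>0$, put $Y_u=L_1((0,0),(u\xi,u))$. If $p,p'$ are separated by distance $\ell>0$ and time $\tau>0$, rescaling space and time gives
$$L_\rho(p,p')\overset{\rm law}=(\ell/u)^\alpha Y_u,\qquad u=(\rho\tau\ell^d)^{1/(d+1)}.\tag{7}$$
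In particular, $Y_u/u^\alpha$ is stochastically nonincreasing in $u$.

**Joining routes.** Consider routes of costs $C_i$ from $x_{i-1}$ to $x_i$, in successive time intervals separated by buffers. Replace each junction $x_i$ by the spatially nearest Poisson point in its buffer, at distance $R_i$. Only the first and last hops of each route change. Using $(a+b)^\alpha\le(1+\varepsilon)a^\alpha+A'_\varepsilon b^\alpha$, we obtain a single route of cost at most
$$(1+\varepsilon)\sum_iC_i+A_\varepsilon\sum_iR_i^\alpha.\tag{8}$$
For unit intensity and unit buffers, the $R_i$ are independent copies of a variable $R$ with $\Pr(R>r)=\exp(-v_dr^d)$, where $v_d$ is the volume of the unit ball.

**Step 1: Constant intensity.** We have $Y_u\le u^\alpha$. Set $c=\liminf_{u\to\infty}\mathbb EY_u/u$.

Fix $u$, and join $j$ independent copies of its passage problem using unit buffers. This covers distance $ju$ within time $j(u+1)$. Put $\kappa=(1+1/u)^{1/(d+1)}$. By (7), (8) and the law of large numbers, $Y_{ju\kappa}/(ju\kappa)$ is stochastically bounded by variables converging in $L^1$, as $j\to\infty$, to
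$$c_{u,\varepsilon}=\kappa^{\alpha-1}\big((1+\varepsilon)\mathbb EY_u+A_\varepsilon\mathbb ER^\alpha\big)/u.$$

Stochastic monotonicity fills the gaps between the values $ju\kappa$. Hence $\mathbb E(Y_y/y-c_{u,\varepsilon})_+\to0$ as $y\to\infty$, and in particular $c<\infty$. Let $u\to\infty$ along a sequence attaining the lower limit, and then let $\varepsilon\to0$. This gives $\mathbb E(Y_y/y-c)_+\to0$. Since the means have lower limit $c$, we get $Y_y/y\to c$ in $L^1$.

Because $\alpha-d\beta=1+\beta$, it follows from (7) that, for fixed endpoints,
$$\rho^\beta L_\rho(p,p')\to c\,\ell^{1+\beta}\tau^{-\beta}\quad\text{in probability}.\tag{9}$$

**Step 2: Positivity and localization.** Choose $a$ so large that $\phi(x)=\exp(2|x|-a|x|^\alpha)$ has integral at most $1/2$. Summing over the routes in the definition of $Y_u$, the Mecke formula gives
$$\mathbb E\sum\exp(2\,\text{length}-a\,\text{cost})\le\|\phi\|_\infty\sum_{j\ge0}\frac{(u/2)^j}{j!}=\|\phi\|_\infty\exp(u/2).$$
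By Markov's inequality, w.h.p. every such route satisfies $2\,\text{length}\le a\,\text{cost}+u$.

Every length is at least $u$, so $c\ge1/a>0$. Also, routes of cost at most $2cu$ have length at most $\Lambda u$, where $\Lambda=ac+1/2$. Nearly optimal routes in (9) therefore stay within distance $\Lambda\ell$ of their start w.h.p.

**Step 3: The upper bound.** By convexity and continuity, the paths defining $D$ may be restricted to the interior of $\Theta$. Fix one, and divide it into segments of lengths $\ell_i\le\delta$. Take $\delta$ small enough that the ball of radius $\Lambda\delta$ about the start of each segment lies in $\Theta$.

Let $f_i$ be the minimum of $f$ on the $i$th ball. Put $w_i=\ell_if_i^{-\gamma}$ and $W=\sum w_i$. Give segment $i$ the time $\tau_i=(1-\delta)w_i/W$, and divide the remaining time equally among the buffers.

Within the $i$th ball, our process contains one of constant intensity $Tf_i$. By (9) and Step 2, the segments can be crossed at total cost at most
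$$(c+o_P(1))\,T^{-\beta}\sum_iw_i^{1+\beta}\tau_i^{-\beta}=(c+o_P(1))\,T^{-\beta}(1-\delta)^{-\beta}W^{1+\beta}.$$
The junction terms in (8) are $O_P(T^{-\alpha/d})=o_P(T^{-\beta})$. Let $\varepsilon,\delta\to0$ and optimize the path. This gives $T^\beta\mathcal E\le cD^{1+\beta}+o_P(1)$.

**Step 4: A uniform lower bound at constant intensity.** Fix a compact space-time set $Q$ and $\eta>0$. We claim that w.h.p., for all time-ordered Poisson points $p,p'\in Q$,
$$\rho^\beta L_\rho(p,p')\ge c\,\ell^{1+\beta}(\tau+\eta)^{-\beta}-\eta.\tag{10}$$

We first need a rough upper bound. Fix $h>0$ and a point $(x_0,t_0)$. Put $r=\rho^{-1/(d+1)}$ and $J=\lfloor h/r\rfloor$. Take an $r$-net, with $O(J^d)$ points, of the ball of radius $h$ about $x_0$.

For a net point $y$ and $1\le i\le J$, choose the Poisson point with time in $(t_0+(i-1)r,\,t_0+ir)$ that is spatially nearest to $x_0+(i/J)(y-x_0)$. These distances are $rR_i$, where the $R_i$ are independent copies of $R$. The resulting route, ended anywhere within $r$ of $y$, costs $O\big(r^\alpha(J+\sum_iR_i^\alpha)\big)$.

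All moments of $R$ are finite, so $\Pr(\sum_iR_i^\alpha>2J\,\mathbb ER^\alpha)$ decays faster than every power of $J$. A union bound over the net now shows the following. W.h.p., every $(x,t)$ with $|x-x_0|\le h$ and $t\ge t_0+h$ can be reached from $(x_0,t_0)$ at cost at most $Ch\rho^{-\beta}$, where $C=C(d,\alpha)$. The same holds with time reversed.

Choose a finite grid such that each point of $Q$ has a grid point within spatial distance $h$ that is earlier by a time in $[h,2h]$, and another that is later by such a time. Extend a route from $p$ to $p'$ to grid points at both ends. This is allowed because $p$ and $p'$ are Poisson points. Applying (9) to the finitely many grid pairs gives, w.h.p.,
$$\rho^\beta L_\rho(p,p')\ge c\,(\ell-2h)_+^{1+\beta}(\tau+4h)^{-\beta}-(2C+1)h.$$
For small enough $h$, this implies (10).

**Step 5: The lower bound.** Fix a small $\delta>0$, and cover $\Theta$ by finitely many balls of radius $\delta$. In each concentric ball of radius $3\delta$, our process is contained in one of constant intensity $T$ times the maximum of $f$ there. W.h.p., (10) holds for all these larger processes, with $Q=\Theta\times[0,1]$.

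By Step 3, w.h.p. every hop of an optimal route is shorter than $\delta$. Let $p_0$ be its first Poisson point. Let $p_i$ be its first later Poisson point at spatial distance at least $\delta$ from $p_{i-1}$, for as long as one exists, say for $i\le j$. The resulting pieces have displacements $\ell_i\in[\delta,2\delta)$ and durations satisfying $\sum\tau_i\le1$.

Each piece lies in one of the enlarged balls. Let $f_i$ be the maximum of $f$ there, and put $w_i=\ell_if_i^{-\gamma}$. By (10), $T^\beta$ times the cost of piece $i$ is at least
$$c\,w_i^{1+\beta}(\tau_i+\eta)^{-\beta}-\eta(\min f)^{-\beta}.$$
For all sufficiently small $\eta$, this exceeds a positive constant that depends on $\delta$ but not on $\eta$. Step 3 therefore gives $j\le j_0(\delta)$ w.h.p. Summing over the pieces and applying Hölder's inequality,
$$T^\beta\mathcal E\ge c\Big(\sum_iw_i\Big)^{1+\beta}(1+j_0\eta)^{-\beta}-j_0\eta(\min f)^{-\beta}.$$

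The polygon through the positions of $p_0,\dots,p_j$ lies in $\Theta$. It starts within $\delta$ of $s$ and ends within $2\delta$ of $z$. Uniform continuity and positivity of $f$ give $\sum_iw_i\ge D-o(1)$ as $\delta\to0$, uniformly over routes. Letting $\eta\to0$ and then $\delta\to0$ completes the proof. ∎
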